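\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}

\title{Optimal recovery of Gaussian location mixtures from moments in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many moments of a mixing law on \(\R^d\) are needed to recover its Gaussian convolution within total variation \(\varepsilon\). For a tail budget of scale \(s\ge1\) the least degree is of order \(s\log(1/\varepsilon)+s\min\{d,s\log(1/\varepsilon)\}\). The lower bound comes from codes for the Gaussian channel. For large \(s\) it shows that the low-dimensional base \(q=\sqrt{s/(s+2)}\) fails once the dimension is proportional to the degree. We also find the exact base of linear recovery in unrestricted dimension, and prove that moment matching is exponentially more accurate than every linear rule. Two dimension-free inequalities show where \(q\) remains exact: for mixtures with subexponentially many components, and for relative \(L^r\) loss with \(r\ge1+q^2\).
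\end{abstract}

\section{Introduction}\label{sec:intro}

Does a Gaussian mixture become harder to recover from its moments as the dimension grows? Let \(\gamma=N(0,I_d)\), and let \(\mathcal C_{s,d}(B)\) be the class of laws \(\nu\) on \(\R^d\) with \(\int e^{|u|^2/(2s)}d\nu\le B\). We are given the moments of \(\nu\) through degree \(N\) and must return a distribution close to \(\nu*\gamma\). Write \(E_{N,d}(s,B)\) for the minimax total variation error. Do and Dao \cite{DD26} proved that its exponential base is \(q\) when \(d=o(N)\) and is at most \(\lambda\) in every dimension, where
\[
q^2=\frac{s}{s+2},\qquad \lambda^2=\frac{s}{\sqrt{(s+4)^2+16}-4}.
\]
They left the case of growing dimension open. The gap is wide for large \(s\), which corresponds to small noise. The first base asks for a degree of order \(s\log(1/\varepsilon)\), and the second for \(s^2\log(1/\varepsilon)\).

A polynomial of degree \(N\) dominated by \(e^{|u|^2/(2s)}\) oscillates with frequency at most \(\sqrt{2N/s}\). The noise damps higher frequencies by \(e^{-N/s}\), which explains \(q\). In dimension \(d\), however, a ball of radius \(\sqrt d\) contains exponentially many points that stay distinguishable through the noise. Polynomials that separate them need frequency of order \(\sqrt d\). The competition between these two effects determines the number of moments.

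\subsection{Main results}\label{sec:results}

\textbf{Degree.} \emph{Theorem A} (Theorem~\ref{thm:degree}). For \(s\ge1\), \(d\ge1\) and \(\varepsilon<\varepsilon_0(B)\), the least degree that gives total variation error \(\varepsilon\) is, up to absolute constants,
\[
s\log(1/\varepsilon)+s\min\{d,\ s\log(1/\varepsilon)\}.
\]

\medskip\noindent
\textbf{Base.} \emph{Theorem B} (Theorems~\ref{thm:linear} and~\ref{thm:base}). If \(d/N\to\rho\in(0,\infty]\), the error has an exponential base \(\beta_s(\rho)\), and \(q\le\beta_s(\rho)<\lambda\). For \(s\ge750\) it exceeds \(q\) at every \(\rho>0\). As \(s\to\infty\), \(1-\beta_s(\infty)\) is of order \(s^{-2}\), and as \(s\to0\), \(\beta_s(\infty)/q\to1\). Rules that are linear in the moments have base exactly \(\lambda\) in unrestricted dimension.

Thus neither known base is the general answer. The construction in \cite{DD26} has the best base among linear rules, and returning any law of the class with the given moments is exponentially better in the worst case.

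\medskip\noindent
\textbf{Dimension-free recovery.} \emph{Theorem C} (Theorem~\ref{thm:mehler}). Let \(\nu,\nu'\in\mathcal C_{s,d}(B)\) share their moments through degree \(N\). In every dimension,
\[
\|\nu*\gamma-\nu'*\gamma\|_r\le2Bq^{N+1}\|\gamma\|_r\qquad(1+q^2\le r\le\infty).
\]
If both laws have at most \(k\) atoms, then \(d_{\mathrm{TV}}(\nu*\gamma,\nu'*\gamma)\le2kBq^{N+1}\). The base \(q\) is optimal in both statements. For \(s\ge750\) and \(k\ge N+4\), it is the total variation base of \(k\)-component mixtures if and only if \(\min\{d,\log k\}=o(N)\) (Corollary~\ref{cor:atoms}).

\medskip\noindent
\textbf{Complements.} Section~\ref{sec:complements} gives the analogue of Theorem A for mixing laws in a ball, and its form as a theorem on polynomial approximation. We do not obtain a closed formula for \(\beta_s(\rho)\), and our results concern information, not running time.

\subsection{Comparison with the Mehler and conformal bounds}

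The Mehler expansion in \cite{DD26} pays a factor exponential in \(d\), and the conformal expansion avoids that factor at the price of a larger base. Radial witnesses cannot show that either loss is necessary when they are built from powers of the Laplacian \cite[Proposition~4.12]{DD26}. Our lower bound instead assigns signs to the words of a channel code (Section~\ref{sec:codes}).

Our upper bounds compare two laws with equal moments and construct no approximant. Their difference may then be used inside the argument. In Section~\ref{sec:mehler} we divide the Mehler transform by a factor that depends on the support of the difference. In Sections~\ref{sec:mehler} and~\ref{sec:linear} we also pair the difference with itself, which gives bounds that no linear rule attains. Section~\ref{sec:main} assembles the results.

\subsection{Relation to earlier work}

The closest work is \cite{DD26}. From it we take the formulation, the one-dimensional witness, the Mehler kernel at latent variance \(s/2\), and the analytic disc of Section~\ref{sec:linear}. We reprove what we use. Moment matching as an estimator, and moment comparison for a fixed number of components, are developed in \cite{WY20,DWYZ23,HC26}. Approximation by finite mixtures when the whole law is known is studied in \cite{MWY25}.

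Counting arguments are a standard source of mixtures with close moments \cite{RV17}, and a loss linear in the dimension is classical for polynomial approximation of Lipschitz functions \cite{NS64}. Lemma~\ref{lem:growth} is a weighted Bernstein--Walsh inequality of the kind found in \cite{ST97}. Converting vanishing low-degree coefficients into decay by complex analysis is the method used for tail spaces in \cite{MN14,EI20}, and our passage from \(L^2\) to \(L^p\) follows Stein's interpolation argument \cite{Ste56}. Linear rules are optimal for recovering a real linear functional over a convex symmetric class, but need not be for other targets \cite{TWW88}.

The dual problem, approximation of a smoothed bounded function by polynomials, arises in smoothed agnostic learning. Upper bounds that grow with the intrinsic dimension are given in \cite{CKKMS24,KW25}, and lower bounds for halfspaces in \cite{DK26}.

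\section{Recovery model and preliminaries}\label{sec:model}

\subsection{Notation}

Throughout, \(s>0\), \(B>1\), \(N\ge1\), \(m=N+1\), \(v=s/2\) and \(B_0=\min(1,B-1)\). We identify \(\gamma\) with its density and write \(\varphi\) for it on the line. The polynomials \(h_n\) are the Hermite polynomials orthonormal for \(\varphi\). Unlabelled \(L^r\) norms use Lebesgue measure, and \(\asymp\) hides absolute constants.

Put \(w_1=2\sqrt v/(2+v)\) and \(w_2=v/(2+v)\). Then \(\lambda^4=w_1^2\lambda^2+w_2^2\) and \(w_1^2+w_2^2=1-16/(s+4)^2\). Hence \(\lambda<1\), and
\begin{equation}\label{eq:bases}
\lambda^4<w_1^2+w_2^2<\lambda^2,\qquad
\log\frac1\lambda\ge\frac4{(s+4)^2},\qquad
\log\frac1q\ge\frac1{s+1}.
\end{equation}

\subsection{Witnesses}

A \emph{witness of order \(m\)} is a real signed measure \(\sigma\) on \(\R^d\) that annihilates all polynomials of degree below \(m\) and satisfies \(\int e^{|u|^2/(2s)}d|\sigma|\le1\). Let \(\Gamma(m,d)\) be the supremum of \(\|\sigma*\gamma\|_1\) over such witnesses. It is at most one, nonincreasing in \(m\) and nondecreasing in \(d\).

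\begin{proposition}[properties of witnesses]\label{prop:witness}
\leavevmode
\begin{enumerate}
\item \(\tfrac14B_0\,\Gamma(m,d)\le E_{N,d}(s,B)\le B\,\Gamma(m,d)\).
\item \(\Gamma(m+m',d+d')\ge\Gamma(m,d)\,\Gamma(m',d')\).
\item For every measurable \(f:\R^d\to[-1,1]\) there is a polynomial \(p\) of degree at most \(N\) with \(|(f*\gamma)(u)-p(u)|\le\Gamma(m,d)e^{|u|^2/(2s)}\) for all \(u\).
\item The supremum may be restricted to witnesses with at most \(\binom{N+d}{d}+2\) atoms.
\item \(\Gamma(m,1)\ge q^m/(4m)\).
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Return \(\nu'*\gamma\) for any \(\nu'\) in the class with the given moments. Then \((\nu-\nu')/(2B)\) is a witness, which gives the upper bound. Conversely, complete \(B_0\sigma_+\) and \(B_0\sigma_-\) to probabilities by the same atom at zero. Both laws lie in the class and have the same moments. Their convolutions are at distance \(B_0\|\sigma*\gamma\|_1/2\), and any output is at least half that far from one of them.

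(2) The product of witnesses of orders \(m\) and \(m'\) is a witness of order \(m+m'\), and the \(L^1\) norms multiply.

(3) Apply the Hahn--Banach theorem in \(e^{|u|^2/(2s)}C_0(\R^d)\). The distance from \(f*\gamma\) to the polynomials of degree at most \(N\) is attained. It equals the supremum of \(\int f*\gamma\,d\sigma\le\|\sigma*\gamma\|_1\) over witnesses.

(4) By Richter's theorem \cite{Ric57}, the integrals of \(J\) integrable functions against a positive measure are reproduced by a positive measure with at most \(J\) atoms. Write \(\sigma=\epsilon|\sigma|\) with \(\epsilon=\pm1\), and let \(f=\operatorname{sgn}(\sigma*\gamma)\). Apply the theorem to \(|\sigma|\) and the functions \(\epsilon u^\alpha\) for \(|\alpha|\le N\), \(\epsilon\,(f*\gamma)\) and \(e^{|u|^2/(2s)}\).

(5) In the coordinate \(y=u/\sqrt v\) take the measure with density \(h_m\varphi\). Since \(\int y^2h_m^2\varphi=2m+1\), Cauchy--Schwarz with weight \(1+y^2\) gives \(\int e^{y^2/4}|h_m|\varphi\le2.24\sqrt m\). After rescaling by \(\sqrt{1+v}\), its convolution has density \(q^mh_m\varphi\). Testing against \(e^{i\sqrt my}\) gives \(\|h_m\varphi\|_1^2\ge m^me^{-m}/m!\ge1/(e\sqrt m)\). Divide the two bounds.
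\end{proof}

\begin{lemma}[Schwarz lemma for witnesses]\label{lem:schwarz}
Let \(\sigma\) be a witness of order \(m\). Let \(K(\omega,u)\) be continuous, and holomorphic in \(|\omega|<1\). Suppose that its coefficient of \(\omega^n\) is a polynomial of degree at most \(n\) in \(u\), and that \(|K(\omega,u)|\le e^{|u|^2/(2s)}\) on the support of \(\sigma\). Then \(\int K(\omega,u)\,d\sigma(u)\) is holomorphic and has modulus at most \(|\omega|^m\).
\end{lemma}

\begin{proof}
The integral is bounded by one. Cauchy's estimates permit termwise integration of the power series, and its first \(m\) coefficients vanish. Apply the Schwarz lemma.
\end{proof}

\section{The coding barrier}\label{sec:codes}

In this section \(\Lambda=\sqrt{2N/s}\). A \emph{code} of size \(M\) and radius \(R\) consists of points \(u_1,\dots,u_M\in\R^d\) with \(|u_i|\le R\) and disjoint measurable sets \(A_i\) with \(\gamma(A_i-u_i)\ge15/16\).

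\begin{theorem}[coding barrier]\label{thm:barrier}
\leavevmode
\begin{enumerate}
\item[(a)] \(\Gamma(m,1)\ge\frac14e^{-250N/s}\).
\item[(b)] If \(N\le sd/25000\), then \(\Gamma(m,d)\ge\frac14e^{-3200d/s}\).
\item[(c)] If \(d\) is sufficiently large and \(N\le sd/1480\), then \(\Gamma(m,d)\ge\frac14e^{-d/(2s)}\).
\end{enumerate}
\end{theorem}

\begin{lemma}[growth]\label{lem:growth}
If a univariate polynomial of degree at most \(N\) satisfies \(|p(t)|\le Ae^{t^2/(2s)}\) on \(\R\), then \(|p(z)|\le Ae^{\Lambda|z|}\) on \(\mathbb C\).
\end{lemma}

\begin{proof}
Put \(a=\sqrt{2sN}\) and \(z=\frac a2(w+w^{-1})\) with \(0<|w|\le1\). The function \(w^Np(z)e^{-N(1+w^2)/2}\) is entire in \(w\). On \(|w|=1\) the point \(z\) is real and \(N\Re(1+w^2)/2=z^2/(2s)\). The function is therefore bounded by \(A\) on the unit disc. Finally \(|1+w^2|/2\le|z|/a\), \(\log|w|^{-1}\le(|w|^{-1}-|w|)/2\le|z|/a\), and \(2N/a=\Lambda\).
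\end{proof}

\begin{lemma}[codes give witnesses]\label{lem:code}
Suppose there is a code of radius \(R\) and size \(M>\binom{n+d}{d}\), where \(n\ge e\Lambda R+1\). Then \(\Gamma(m,d)\ge\frac14e^{-R^2/(2s)}\).
\end{lemma}

\begin{proof}
By a dimension count there is a nonzero real vector \(c\) with \(\sum_ic_iP(u_i)=0\) for every polynomial \(P\) of degree at most \(n\). Choose signs \(\epsilon_i\) with \(\epsilon_ic_i=|c_i|\) and put \(f=\sum_i\epsilon_i1_{A_i}\). Then \(\epsilon_i(f*\gamma)(u_i)\ge7/8\).

Suppose the conclusion fails. Proposition~\ref{prop:witness}(3) gives \(p\) of degree at most \(N\) with \(\epsilon_ip(u_i)\ge5/8\) and \(|p(u)|\le\frac54e^{|u|^2/(2s)}\). Lemma~\ref{lem:growth} on the line through \(u_i\) gives \(|p(zu_i)|\le\frac54e^{\Lambda R|z|}\). Let \(p_j\) be the homogeneous part of \(p\) of degree \(j\). Cauchy's estimate on \(|z|=e\) yields
\[
\sum_{j>n}|p_j(u_i)|\le\frac54\sum_{j>n}e^{e\Lambda R-j}\le\frac5{4e(e-1)}<\frac58 .
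\]
Thus \(P=\sum_{j\le n}p_j\) has \(\epsilon_iP(u_i)>0\) for every \(i\). This contradicts the choice of \(c\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
(a) Put \(t=1/(5\Lambda)\), \(\xi=\pi/t\) and \(\eta=\Gamma(m,1)e^{\xi^2/2}\). Convolution multiplies \(\cos\xi u\) by \(e^{-\xi^2/2}\). Hence some \(p\) of degree at most \(N\) satisfies \(|\cos\xi u-p(u)|\le\eta e^{u^2/(2s)}\). Since \(t^2/(2s)\le1/100\), we have \(p(0)-p(t)\ge2-2.02\eta\). Lemma~\ref{lem:growth} with \(A=1+\eta\) and Cauchy's estimate on \(|z|=1/\Lambda\) give \(p(0)-p(t)\le(1+\eta)e/4\). So \(\eta\ge1/4\), while \(\xi^2/2\le125\Lambda^2=250N/s\).

(b) A maximal \(8\sqrt d\)-separated subset of the ball of radius \(R=80\sqrt d\) has at least \(10^d\) points, by comparison of volumes. With the open balls of radius \(4\sqrt d\) around these points it forms a code, by Markov's inequality. Take \(n=3d\), so that \(\binom{4d}{d}\le(256/27)^d<10^d\). The hypothesis gives \(\Lambda\le\sqrt d/110\), whence \(e\Lambda R+1\le3d\). Apply Lemma~\ref{lem:code}.

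(c) Shannon's theorem for the Gaussian channel with unit power and unit noise \cite[Theorem~9.1.1]{CT06} gives codes of radius \(\sqrt d\) and size at least \(e^{\kappa d}\), for every \(\kappa<\frac12\log2\) and all large \(d\). Take \(\kappa=0.34\) and \(n=\lfloor d/10\rfloor\). Then \(\binom{n+d}{d}\le1.1^{n+d}10^n\le e^{0.336d}\). Also \(e\Lambda\sqrt d\le0.09993\,d\le n-1\) for large \(d\).
\end{proof}

The dimension count is made at degree \(n\), of order \(d\), although the witness annihilates a degree of order \(sd\). Lemma~\ref{lem:growth} supplies this factor \(s\). A second factor \(s\) comes from the small cost \(e^{O(d/s)}\) of placing the code within the tail budget.

\section{Dimension-free bounds from the Mehler kernel}\label{sec:mehler}

\begin{theorem}[bounds with base \(q\)]\label{thm:mehler}
Let \(\sigma\) be a witness of order \(m\) on \(\R^d\).
\begin{enumerate}
\item[(a)] If \(\sigma\) has at most \(k\) atoms, then \(\|\sigma*\gamma\|_1\le kq^m\).
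\item[(b)] For \(q<\varrho<1\),
\[
\|\sigma*\gamma\|_1\le\Big(\frac q\varrho\Big)^m\Big(\frac{2(1-q^2)}{1-\varrho^4}\Big)^{d/2}.
\]
In particular \(\varrho=\sqrt q\) gives \(\Gamma(m,d)\le2^{d/2}q^{m/2}\).
\item[(c)] For \(1+q^2\le r\le\infty\), \(\ \|\sigma*\gamma\|_r\le q^m\|\gamma\|_r\).
\end{enumerate}
\end{theorem}

Theorem C is the case \(\sigma=(\nu-\nu')/(2B)\). For the proof assume \(\sigma\ne0\). For \(|\omega|<1\) put
\[
\chi=\frac{1+\omega}{1-\omega},\qquad
\zeta=\frac{\chi+\chi^{-1}}2=\frac{1+\omega^2}{1-\omega^2},\qquad
\xi=\Re\zeta=\frac{1-|\omega|^4}{|1-\omega^2|^2}.
\]
Both \(\chi\) and \(\chi^{-1}\) have positive real part. We use the Mehler kernel without its determinant factor,
\[
\begin{aligned}
M_\omega(x,y)&=\exp\Big(-\frac{\chi|x-y|^2+\chi^{-1}|x+y|^2}8\Big)\\
&=\exp\Big(\frac{\omega\langle x,y\rangle}{1-\omega^2}-\frac\zeta4\big(|x|^2+|y|^2\big)\Big).
\end{aligned}
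\]
Let \(\tau\) be the image of \(e^{|u|^2/(2s)}\sigma\) under \(y=u/\sqrt v\). It has total variation at most one. Put \(\Psi_\omega(x)=\int M_\omega(x,y)\,d\tau(y)\). At \(\omega=q\) the value of \(\zeta\) is \(\zeta_0=1+s\), and comparison of exponents gives
\begin{equation}\label{eq:transform}
(\sigma*\gamma)\big(x/\sqrt{1-q^2}\big)=(2\pi)^{-d/2}e^{-|x|^2/4}\,\Psi_q(x).
\end{equation}
The same identity holds for the point mass at zero, with \(\Psi_q(x)\) replaced by \(G(x)=e^{-\zeta_0|x|^2/4}\). Therefore
\begin{equation}\label{eq:ratio}
\frac{\|\sigma*\gamma\|_r}{\|\gamma\|_r}=\frac{\|e^{-|x|^2/4}\Psi_q\|_r}{\|e^{-|x|^2/4}G\|_r}.
\end{equation}

\begin{lemma}[the Mehler transform of a witness]\label{lem:transform}
Let \(a(x)\) be the distance from \(x\) to the support of \(\tau\). Then
\begin{enumerate}
\item[(i)] \(|\Psi_\omega(x)|\le|\omega|^m\exp\big(-\tfrac18\Re[\chi a(x)^2+\chi^{-1}a(-x)^2]\big)\le|\omega|^m\);
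\item[(ii)] \(\|\Psi_\omega\|_2\le|\omega|^m(2\pi/\xi)^{d/4}\);
\item[(iii)] \(\|\Psi_q\|_p\le q^m\|G\|_p\) for \(2\le p\le\infty\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix \(x\) and set
\[
K(\omega,u)=e^{|y|^2/4}M_\omega(x,y)\exp\big(\tfrac18[\chi a(x)^2+\chi^{-1}a(-x)^2]\big).
\]
On the support we have \(|x-y|\ge a(x)\) and \(|x+y|\ge a(-x)\), so \(|K|\le e^{|y|^2/4}=e^{|u|^2/(2s)}\). The terms of \(\log K\) that involve \(y\) are \((\omega\langle x,y\rangle-\omega^2|y|^2/2)/(1-\omega^2)\). Hence the coefficient of \(\omega^n\) in \(K\) has degree at most \(n\), and Lemma~\ref{lem:schwarz} applies.

(ii) Gaussian integration gives the semigroup identity
\[
\int M_\omega(x,y)\overline{M_\omega(x,y')}\,dx=(2\pi/\xi)^{d/2}M_{|\omega|^2}(y,y').
\]
Thus \(\|\Psi_\omega\|_2^2=(2\pi/\xi)^{d/2}\int\Psi_{|\omega|^2}\,d\tau\). By (i) the last integral is at most \(|\omega|^{2m}\).

(iii) The cases \(p=\infty\) and \(p=2\) follow from (i) and (ii). Otherwise put \(\xi_1=p\zeta_0/2\) and let \(p'\) be the conjugate exponent. For a real simple function \(g\) with \(\|g\|_{p'}=1\) define
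\[
g_\omega=\operatorname{sgn}(g)\,|g|^{p'(1-\zeta/(2\xi_1))},\qquad
\Phi(\omega)=\omega^{-m}\Big(\frac{2\pi}{\xi_1}\Big)^{-d\zeta/(4\xi_1)}\int\Psi_\omega\,g_\omega\,dx .
\]
By (i), \(\Phi\) is holomorphic in the unit disc and bounded on its open subset \(\{\xi<\xi_1\}\), which contains \(q\). Where \(\xi=\xi_1\) we have \(\|g_\omega\|_2=1\), so \(|\Phi|\le1\) by (ii). As \(\omega\) approaches a point of the unit circle other than \(\pm1\), we have \(\xi\to0\) and \(\|g_\omega\|_1\to1\), so \(\limsup|\Phi|\le1\) by (i). The maximum principle for bounded holomorphic functions allows finitely many exceptional boundary points. Hence \(|\Phi(q)|\le1\). Since \(g_q=g\), the supremum over \(g\) gives
\[
\|\Psi_q\|_p\le q^m\big(4\pi/(p\zeta_0)\big)^{d/(2p)}=q^m\|G\|_p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mehler}]
(a) At \(\omega=q\) put \(\theta=\chi/(2\zeta_0)\), so that \(1-\theta=\chi^{-1}/(2\zeta_0)\). Lemma~\ref{lem:transform}(i) and convexity of the exponential give
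\[
|\Psi_q(x)|\le q^m\big(\theta e^{-\zeta_0a(x)^2/4}+(1-\theta)e^{-\zeta_0a(-x)^2/4}\big).
\]
Let \(y_1,\dots,y_k\) be the atoms of \(\tau\). Since \(e^{-|x|^2/4}\) is even,
\[
\int e^{-|x|^2/4}|\Psi_q|\le q^m\sum_i\int e^{-|x|^2/4}G(x-y_i)\,dx\le kq^m\int e^{-|x|^2/4}G .
\]
The last step holds because a convolution of centered Gaussians is largest at zero. Now use \eqref{eq:ratio}.

(b) As a function of \(x\), \(|M_\omega(x,y)|\) is a translate of \(e^{-\xi|x|^2/4}\) times a constant at most one. Hence
\[
|1-\omega^2|^{-d}\|\Psi_\omega\|_1\le\big(4\pi/(1-|\omega|^4)\big)^{d/2}.
\]
For each \(x\) the function \(\omega^{-m}(1-\omega^2)^{-d}\Psi_\omega(x)\) is holomorphic. Bound its modulus at \(q\) by the Poisson average of its modulus over \(|\omega|=\varrho\), and integrate in \(x\). This gives \(\|\Psi_q\|_1\le(q/\varrho)^m(1-q^2)^d(4\pi/(1-\varrho^4))^{d/2}\). By \eqref{eq:transform}, \(\|\sigma*\gamma\|_1\le(2\pi(1-q^2))^{-d/2}\|\Psi_q\|_1\).

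(c) Put \(p=2r/(1+q^2)\ge2\), so that \(1/r=1/p+1/(p\zeta_0)\). H\"older's inequality and Lemma~\ref{lem:transform}(iii) give
\[
\|e^{-|x|^2/4}\Psi_q\|_r\le q^m\|G\|_p\,\|e^{-|x|^2/4}\|_{p\zeta_0}=q^m\|e^{-|x|^2/4}G\|_r .
\]
The equality is the equality case of H\"older's inequality, since \(G=(e^{-|x|^2/4})^{\zeta_0}\). Use \eqref{eq:ratio} again.
\end{proof}

\begin{corollary}[exact base for relative \(L^r\) loss]\label{cor:lr}
Fix \(r\in[1+q^2,\infty]\). For every sequence of dimensions \(d_N\), the minimax error of recovery over \(\mathcal C_{s,d_N}(B)\) in the loss \(\|\cdot\|_r/\|\gamma\|_r\) has exponential base \(q\).
\end{corollary}

\begin{proof}
The proof of Proposition~\ref{prop:witness}(1) applies to any norm, so Theorem~\ref{thm:mehler}(c) gives the upper bound. For the lower bound take the witness of Proposition~\ref{prop:witness}(5). By \eqref{eq:transform} and Lemma~\ref{lem:transform}(i), \(|\sigma*\varphi|(x)\le q^me^{-x^2/(4+2s)}\). For large \(m\) its integral over \([-m,m]\) is therefore at least \(q^m/(8m)\), and \(\|\sigma*\varphi\|_r\ge q^m/(16m^2)\). Placing \(\sigma\) on a coordinate axis preserves the relative norm.
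\end{proof}

\section{Linear and nonlinear recovery}\label{sec:linear}

A \emph{linear rule} returns \(\sum_{|\alpha|\le N}(\int u^\alpha d\nu)\,g_\alpha\) for fixed \(g_\alpha\in L^1(\R^d)\). Hermite truncation is of this form. So are the tapered, Mehler and conformal reconstructions of \cite{DD26}, before their final normalization. Let \(E^{\mathrm{lin}}_{N,d}\) be half the least worst-case \(L^1\) error of a linear rule over \(\mathcal C_{s,d}(B)\).

\begin{theorem}[the exact linear base and its suboptimality]\label{thm:linear}
\leavevmode
\begin{enumerate}
\item[(a)] There are \(c,C>0\), depending only on \(s\) and \(B\), with
\[
c\,m^{-3/2}\lambda^m\le\sup_dE^{\mathrm{lin}}_{N,d}\le C\lambda^m .
\]
\item[(b)] For every \(s>0\) there is \(\lambda'<\lambda\) with \(\Gamma(m,d)\le\lambda'^m\) for all \(m,d\). For \(s<1\) we also have \(\Gamma(m,d)\le(s/(2-s))^{m/2}\).
\end{enumerate}
\end{theorem}

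For complex \(a,b\) and a signed measure \(\sigma\) put \(F_{a,b}(x)=\int e^{a\langle x,u\rangle-b|u|^2/2}d\sigma(u)\), so that \(\gamma F_{1,1}=\sigma*\gamma\). The disc of \cite[Proposition~4.9]{DD26} is
\[
D(z)=2+v-vz^2,\qquad a(z)=\frac{2z}{D(z)},\qquad b(z)=\frac{a(z)^2}2+\frac{z^2}{D(z)}.
\]
It has \(a(1)=b(1)=1\). For \(|z|<1/\lambda\) we have \(D(z)\ne0\) and
\begin{equation}\label{eq:disc}
1-s\big((\Re a)^2-\Re b\big)=\frac{(2+v)^2}{|D(z)|^2}\big(1-w_1^2|z|^2-w_2^2|z|^4\big)>0 .
\end{equation}
On this disc the kernel of \(F_{a(z),b(z)}\) therefore has \(L^1(\gamma)\) norm at most \(e^{|u|^2/(2s)}\). Since \(a=O(z)\) and \(b=O(z^2)\), its coefficient of \(z^n\) has degree at most \(n\) in \(u\).

\subsection{A Hermite--Laguerre test for linear rules}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
\emph{Upper bound.} Take \(\sigma=\nu\) in the definition of \(F_{a,b}\). The \(n\)th Taylor coefficient of \(\gamma F_{a(z),b(z)}\) is linear in the moments through degree \(n\), and has \(L^1\) norm at most \(B\lambda^n\). The sum of the first \(m\) coefficients is thus a linear rule with \(L^1\) error at most \(B\lambda^m/(1-\lambda)\).

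\emph{Reduction to two variables.} Let \(E>\sup_dE^{\mathrm{lin}}_{N,d}\), and in each dimension take a rule with error at most \(E\). Apply it to \(\delta_0\) and to \((1-\pi_u)\delta_0+\pi_u\delta_u\), where \(\pi_u=B_0e^{-|u|^2/(2s)}\). With \(\ell=4E/B_0\) and \(Q_x(u)=\sum_\alpha u^\alpha g_\alpha(x)/\gamma(x)\), linearity gives
\[
\int\big|e^{\langle x,u\rangle-|u|^2/2}-Q_x(u)\big|\,d\gamma(x)\le\ell\,e^{|u|^2/(2s)}\qquad(u\in\R^d).
\]
Write \(u=r\theta\) with \(\theta\) uniform on the unit sphere, and put \(t=\langle x,\theta\rangle\). Let \(\varphi_x\) be the density of \(t\), and let \(V\) be the span of the monomials \((rt)^{n_1}r^{2n_2}\) with \(n_1+2n_2\le N\). The average of \(Q_x\) over orthogonal maps fixing \(x\) is a polynomial in \(\langle x,u\rangle\) and \(|u|^2\), hence an element \(P_x\in V\). By Jensen's inequality,
\[
\iint\big|e^{rt-r^2/2}-P_x\big|\,\varphi_x(t)\,dt\,d\gamma(x)\le\ell\,e^{r^2/(2s)}.
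\]

Fix integers \(i,j\ge0\) with \(i+2j=m\). Put \(w=r^2/s\) and let
\[
\mathcal L(w)=\sqrt{j!/(i+j)!}\;w^{i/2}L_j^{(i)}(w)e^{-w/2}
\]
be the Laguerre function of unit norm in \(L^2(0,\infty)\) \cite{Sze75}. The three-term recurrence gives \(\|w\mathcal L\|_2\le2(m+1)\), so \(\|\mathcal L\|_1\le\|(1+w)\mathcal L\|_2\le5m\). Integrate the preceding inequality against \(|\mathcal L(w)|e^{-w/2}dw\). By Markov's inequality and concentration of \(|x|^2\), for large \(d\) there are points \(x_d\) with \(|x_d|^2/d\to1\) and
\[
\iint\big|e^{rt-r^2/2}-P_{x_d}\big|\,\varphi_{x_d}(t)\,|\mathcal L(w)|e^{-w/2}\,dt\,dw\le10m\ell .
\]
The densities \(\varphi_{x_d}\) converge to \(\varphi\) locally uniformly. Hence the \(P_{x_d}\) are bounded in the finite-dimensional space \(V\). By Fatou's lemma a subsequential limit \(P\in V\) satisfies the same inequality with \(\varphi\).

\emph{The test.} Define
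\[
J(H)=\iint H(r,t)\;h_i(\sqrt2\,t)e^{-t^2/2}\varphi(t)\;\mathcal L(w)e^{-w/2}\,dt\,dw .
\]
Indritz's inequality \(|h_i(y)|e^{-y^2/4}\le1\) \cite{Ind61} gives \(|J(e^{rt-r^2/2}-P)|\le10m\ell\).

The functional \(J\) vanishes on \(V\). Indeed, for the monomial \((rt)^{n_1}r^{2n_2}\), Hermite orthogonality and parity make the \(t\)-integral zero unless \(n_1-i\) is even and nonnegative. In that case \(n_1+2n_2=i+2l\) with \(0\le l<j\). The \(w\)-integral is then a multiple of \(\int w^{i+l}L_j^{(i)}(w)e^{-w}dw=0\).

For \(H=e^{rt-r^2/2}\) the \(t\)-integral equals \((r/\sqrt2)^ie^{-r^2/4}/\sqrt{2\,i!}\). Use
\[
\int_0^\infty w^iL_j^{(i)}(w)e^{-\kappa w}dw=\frac{(i+j)!}{j!}\,\frac{(\kappa-1)^j}{\kappa^{i+j+1}}
\]
with \(\kappa=1+s/4\). We obtain
\[
10m\ell\ge J\big(e^{rt-r^2/2}\big)=\frac{2\sqrt2}{s+4}\binom{i+j}{i}^{1/2}w_1^i\,w_2^j .
\]

\emph{Choice of \(i\) and \(j\).} The sums \(S_m=\sum_{i+2j=m}\binom{i+j}{i}w_1^{2i}w_2^{2j}\) satisfy \(S_m=w_1^2S_{m-1}+w_2^2S_{m-2}\), with \(S_0=1\) and \(S_1=w_1^2\). The sequence \(\lambda^{2m}\) satisfies the same recurrence, so \(S_m\ge w_1^2\lambda^{2m}\). The sum has at most \(m\) terms, and its largest term gives the lower bound.
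\end{proof}

\subsection{Pairing a witness with itself}

\begin{lemma}[two copies]\label{lem:copies}
Let \(\sigma\) be a witness of order \(m\), and suppose \(\alpha=v(|a|^2+|b-a^2|)\) lies in \((0,1/2)\). Then
\[
\|F_{a,b}\|_{L^2(\gamma)}^2\le\big(\alpha/(1-\alpha)\big)^m .
\]
\end{lemma}

\begin{proof}
Since \(2(\Re a)^2-\Re b\le\alpha/v<1/s\), Fubini's theorem and Gaussian integration give
\[
\|F_{a,b}\|_{L^2(\gamma)}^2=\iint\exp\Big(-\frac1s\sum_{i,j=1}^2A_{ij}\langle u_i,u_j\rangle\Big)d\sigma(u_1)\,d\sigma(u_2),
\]
where
\[
A=v\begin{pmatrix}b-a^2&-|a|^2\\-|a|^2&\overline{b-a^2}\end{pmatrix}.
\]
The matrix \(A\) is complex symmetric with operator norm at most \(\alpha\). So \(W=A(I+A)^{-1}\) has norm at most \(\eta=\alpha/(1-\alpha)<1\). For \(|\omega|<1\) put \(W_\omega=\omega^2W/\eta\) and \(A_\omega=W_\omega(I-W_\omega)^{-1}\). Then \(A_\omega=O(\omega^2)\) and \(A_{\sqrt\eta}=A\).

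The matrix \(I+2A_\omega=(I+W_\omega)(I-W_\omega)^{-1}\) is the Cayley transform of a strict contraction, so its Hermitian part is positive. By symmetry this Hermitian part is its entrywise real part. The integrand with \(A_\omega\) in place of \(A\) therefore has modulus at most \(e^{(|u_1|^2+|u_2|^2)/(2s)}\). Apply Lemma~\ref{lem:schwarz} at \(\omega=\sqrt\eta\) to \(\sigma\otimes\sigma\), which is a witness of order \(2m\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
For \(s<1\), take \(a=b=1\) in Lemma~\ref{lem:copies} and use Cauchy--Schwarz. This is the second assertion.

For general \(s\), fix a witness and a measurable \(f\) with \(|f|\le1\). Put \(\phi(z)=(\lambda z)^{-m}\int fF_{a(z),b(z)}\,d\gamma\). By \eqref{eq:disc} and Lemma~\ref{lem:schwarz}, \(\phi\) is holomorphic and \(|\phi|\le1\) on \(|z|<1/\lambda\). Near zero,
\[
v|a(z)|^2=w_1^2|z|^2+O(|z|^4),\qquad v|b(z)-a(z)^2|=w_2^2|z|^2+O(|z|^4).
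\]
Since \(w_1^2+w_2^2<\lambda^2\), there are \(r_0,\kappa\in(0,1)\), depending only on \(s\), such that \(\alpha/(1-\alpha)\le(\kappa\lambda r_0)^2\) and \(\alpha<1/2\) on \(|z|=r_0\). Lemma~\ref{lem:copies} gives \(|\phi|\le\kappa^m\) on that circle. By the three-circles theorem, \(|\phi(1)|\le\kappa^{\theta m}\) with \(\theta=\log\lambda/\log(\lambda r_0)>0\). Take the supremum over \(f\) and set \(\lambda'=\lambda\kappa^\theta\).
\end{proof}

\section{Recovery in total variation in every dimension}\label{sec:main}

\subsection{The least sufficient degree}

\begin{theorem}[number of moments]\label{thm:degree}
Let \(s\ge1\), \(d\ge1\), \(0<\varepsilon<\min\{1/B,(B_0/16)^2\}\) and \(L=\log(1/\varepsilon)\). The least positive integer \(N_*\) with \(E_{N_*,d}(s,B)\le\varepsilon\) satisfies
\[
N_*\asymp sL+s\min\{d,sL\}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:witness}(1) and Theorems~\ref{thm:mehler}(b) and~\ref{thm:linear}(b) give \(E_{N,d}\le B\min\{2^{d/2}q^{m/2},\lambda^m\}\). We have \(\log(B/\varepsilon)\le2L\). By \eqref{eq:bases} the error is at most \(\varepsilon\) once
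\[
m\ge\min\big\{2(s+1)(2L+d),\ (s+4)^2L/2\big\}.
\]

Conversely, \(\Gamma(m,d)\ge\sqrt\varepsilon/4\) implies \(E_{N,d}>\varepsilon\). Theorem~\ref{thm:barrier}(a) therefore gives \(N_*>sL/500\). Put \(d'=\min\{d,\lfloor sL/6400\rfloor\}\). If \(d'\ge1\), Theorem~\ref{thm:barrier}(b) in dimension \(d'\) gives \(N_*>sd'/25000\), and for \(d'=0\) this is trivial. The integer part loses a term of order \(s\le sL\), so the two bounds prove the claim.
\end{proof}

There are three regimes. Dimensions up to \(L\) are free. Each further dimension costs a number of moments of order \(s\), and the cost saturates at \(s^2L\) when \(d\) reaches \(sL\).

\subsection{The base in proportional and unrestricted dimension}

\begin{theorem}[the exponential base]\label{thm:base}
Fix \(s>0\) and \(B>1\). If \(d_N/N\to\rho\in(0,\infty]\), then
\[
E_{N,d_N}(s,B)^{1/N}\to\beta_s(\rho):=\sup\{\Gamma(m,d)^{1/m}:d<\rho m\}.
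\]
The function \(\log\beta_s\) is nondecreasing and concave on \((0,\infty)\), and \(\beta_s(\rho)\to q\) as \(\rho\downarrow0\). Moreover:
\begin{enumerate}
\item[(a)] \(q\le\beta_s(\rho)<\lambda\), and \(\beta_s(\rho)\le\sqrt{s/(2-s)}\) if \(s<1\).
\item[(b)] If \(\rho\le1/(s+1)\), then \(\log(1/\beta_s(\rho))\ge1/(7(s+1))\). If \(\rho\ge1480/s\), then
\[
\frac4{(s+4)^2}\le\log\frac1{\beta_s(\rho)}\le\frac{740}{s^2}.
\]
\item[(c)] If \(s\ge750\), then \(\beta_s(\rho)>q\) for every \(\rho>0\).
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:witness}(5) and Theorem~\ref{thm:linear}(b). Monotonicity is immediate. Let \(d_i<\rho_im_i\) for \(i=1,2\). Supermultiplicativity gives
\[
\Gamma(2m_1m_2,\,m_2d_1+m_1d_2)\ge\Gamma(m_1,d_1)^{m_2}\,\Gamma(m_2,d_2)^{m_1}.
\]
Thus \(\log\beta_s\) is midpoint concave. Being bounded, it is concave and continuous on \((0,\infty)\). Its limit at zero follows from Theorem~\ref{thm:mehler}(b), by letting first \(\rho\downarrow0\) and then \(\varrho\uparrow1\).

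For the convergence we may replace \(E\) by \(\Gamma\). If \(d_0<\rho m_0\) and \(n=\lceil m/m_0\rceil\), then \(nd_0\le d_N\) for large \(N\), and so \(\Gamma(m,d_N)\ge\Gamma(m_0,d_0)^n\). This bounds the lower limit by \(\beta_s(\rho)\). For finite \(\rho\) the upper limit is at most \(\beta_s(\rho')\) for every \(\rho'>\rho\), and continuity completes the argument. For \(\rho=\infty\) the upper bound holds by definition.

The lower bounds in (b) follow from \(\Gamma(m,d)\le2^{d/2}q^{m/2}\), part (a) and \eqref{eq:bases}. The upper bound is Theorem~\ref{thm:barrier}(c) with \(d=\lceil1480N/s\rceil\), together with monotonicity.

For \(s\ge750\) we have \(740/s^2<1/(s+1)\le\log(1/q)\), so \(\beta_s(1480/s)>q\). Concavity and \(\beta_s\ge q\) extend the strict inequality to every smaller \(\rho>0\). Monotonicity extends it to every larger one.
\end{proof}

\begin{example}[small and large scales]
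At \(s=0.01\) the base lies in \([0.0705,0.0709]\) for every \(\rho\), whereas linear rules have base \(\lambda\simeq0.0775\) in unrestricted dimension. At \(s=10^4\), gaining a factor \(e\) in accuracy asymptotically takes about \(10^4\) further degrees in fixed dimension. It takes more than \(1.3\times10^5\) once \(d\ge0.148N\).
\end{example}

\subsection{Finite mixtures}

Let \(E^{(k)}_{N,d}\) be the minimax total variation error over the laws in \(\mathcal C_{s,d}(B)\) with at most \(k\) atoms.

\begin{corollary}[when the base is \(q\)]\label{cor:atoms}
In every dimension, \(E^{(k)}_{N,d}\le\varepsilon\) as soon as \(m\ge(s+1)\log(2kB/\varepsilon)\). Let \(k_N\ge N+4\). If \(\min\{d_N,\log k_N\}=o(N)\), then \((E^{(k_N)}_{N,d_N})^{1/N}\to q\). For \(s\ge750\) the converse holds.
\end{corollary}

\begin{proof}
Return the convolution of any \(k\)-atomic law of the class with the given moments. Theorem~\ref{thm:mehler}(a) bounds the error by \(2kBq^m\), and \eqref{eq:bases} gives the first claim. Together with Theorem~\ref{thm:mehler}(b), this bounds the upper limit by \(q\) when \(\min\{d_N,\log k_N\}=o(N)\).

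Parts (1) and (4) of Proposition~\ref{prop:witness} give \(E^{(k)}_{N,d}\ge B_0\Gamma(m,d')/4\) whenever \(d'\le d\) and \(\binom{N+d'}{d'}+3\le k\). The choice \(d'=1\) bounds the lower limit by \(q\). If \(\min\{d_N,\log k_N\}\ge\delta N\) along a subsequence, we may take \(d'=\lfloor\rho N\rfloor\) there, for a sufficiently small \(\rho>0\). Theorem~\ref{thm:base}(c) proves the converse.
\end{proof}

\section{Complements}\label{sec:complements}

\subsection{Mixing laws in a ball}

\begin{proposition}[bounded means]\label{prop:ball}
Let \(0<\varepsilon<1/64\) and \(L=\log(1/\varepsilon)\le R^2\). For mixing laws on the ball of radius \(R\) in \(\R^d\), the least positive degree that gives total variation error \(\varepsilon\) is \(\asymp R\sqrt{L+\min\{d,R^2\}}\).
\end{proposition}

\begin{proof}
Define \(\Gamma_R\) as \(\Gamma\), using signed measures on the ball with total variation at most one. As in Proposition~\ref{prop:witness}, the minimax error lies between \(\Gamma_R/2\) and \(\Gamma_R\), and part (3) of that proposition holds on the ball with weight one.

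The proof of Lemma~\ref{lem:growth}, with \(a=R\) and without the exponential factor, bounds a polynomial with \(|p|\le A\) on \([-R,R]\) by \(Ae^{\Lambda|z|}\), where now \(\Lambda=N/R\). The proofs of Theorem~\ref{thm:barrier}(a) and (b) then apply with weight one. The first gives \(\Gamma_R\ge\frac14e^{-125\Lambda^2}\). The second gives \(\Gamma_R\ge\frac14\) if \(\Lambda\le\sqrt{d'}/110\), where \(d'=\min\{d,\lfloor R^2/6400\rfloor\}\). These imply the lower bound.

Taylor's formula gives \(\|\sigma*g\|_1\le R^m\sup_{|\theta|=1}\|\partial_\theta^mg\|_1/m!\). With \(g=\gamma\) this is at most \(R^m/\sqrt{m!}\), which is at most \(\varepsilon\) for \(m\ge e^2R^2\). Next put \(T=\sqrt d+3\sqrt L\), and let \(\psi\) be the Fourier projection of \(\sqrt\gamma\) onto frequencies of norm at most \(T/2\). Plancherel's theorem and Gaussian concentration give \(\|\sqrt\gamma-\psi\|_2^2=\gamma\{|x|>T\}\le\varepsilon^{9/2}\), so \(\|\gamma-\psi^2\|_1\le2\varepsilon^{9/4}\). Leibniz's rule and Cauchy--Schwarz give \(\|\partial_\theta^m\psi^2\|_1\le T^m\). Hence \(\Gamma_R\le2\varepsilon^{9/4}+(RT)^m/m!\le\varepsilon\) for \(m\ge e^2RT\).
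\end{proof}

\subsection{Approximation of smoothed functions}

\begin{corollary}[degree of a smoothed function]\label{cor:smoothed}
Let \(0<\varsigma\le1\), \(0<\varepsilon<1/256\) and \(L=\log(1/\varepsilon)\). Consider all measurable \(f:\R^d\to[-1,1]\) and all laws \(\nu\) with \(\int e^{|u|^2/2}d\nu\le2\). The least positive degree at which every \(f*N(0,\varsigma^2I_d)\) has a polynomial approximation within \(\varepsilon\) in every \(L^1(\nu)\) is
\[
\asymp\frac L{\varsigma^2}+\min\Big\{\frac d{\varsigma^2},\frac L{\varsigma^4}\Big\}.
\]
\end{corollary}

\begin{proof}
Rescale to unit noise and \(s=\varsigma^{-2}\). The worst-case error is at most \(2\Gamma(m,d)\) by Proposition~\ref{prop:witness}(3). Given a witness, complete \(|\sigma|\) to a law \(\nu\) by an atom at zero and take \(f=\operatorname{sgn}(\sigma*\gamma)\). Then \(\int|f*\gamma-p|\,d\nu\ge\|\sigma*\gamma\|_1\) for every \(p\) of degree at most \(N\). The error is therefore at least \(\Gamma(m,d)\), and the proof of Theorem~\ref{thm:degree} applies.
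\end{proof}

The hypothesis on \(\nu\) controls the Euclidean norm. It is stronger than subgaussianity of each one-dimensional projection.

\section{Conclusion}

The number of moments that determine a Gaussian location mixture in total variation is now known up to absolute constants, uniformly in the dimension and in the tail scale \(s\ge1\). Channel codes account for the dependence on the dimension. They change the base only when both the dimension and the logarithm of the number of components are at least proportional to the degree, and they do not change it for relative \(L^r\) loss with \(r\ge1+q^2\).

The exact value of \(\beta_s(\rho)\) remains open. By concavity, at each \(s\) it either equals \(q\) for all \(\rho\) or exceeds \(q\) for all \(\rho\). We proved the second alternative for \(s\ge750\), and we conjecture the first for small \(s\). The first alternative is equivalent to the validity of Theorem~\ref{thm:mehler}(c) at \(r=1\).

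\end{document}
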